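# The optimal number of gradient evaluations for solving constrained multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine up to absolute constants how many gradients of individual functions are needed to find an $\varepsilon$-critical point of a nonconvex multiobjective problem with $r$ inequality constraints. All gradients are $L$-Lipschitz, the starting point is feasible with optimality gap at most $\Delta$ in one objective, and $T=L\Delta/\varepsilon^2$. A method may evaluate the functions any number of times that does not depend on the dimension. For $r\ge27$ and $T$ at least a constant multiple of $r^{1/3}$, the answer is $\Theta(rT)$ for deterministic methods and $\Theta(r^{2/3}T)$ for randomized methods. Thus, linearizing every constraint at every iteration is optimal among deterministic methods, whatever line search is used, but not among all methods. The randomized bound is attained by a sequential quadratic programming (SQP) type method that corrects an old Jacobian by sampled gradients. The results also hold for a single objective.

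**AMS subject classifications (2020):** 90C29, 90C30, 90C55, 90C60.

**Keywords:** SQP method, Gradient evaluations, Worst-case complexity, Randomized method, Lower bound, Critical point.

## 1 Introduction

Multiobjective optimization problems (MOPs) in design and control often have a few objectives and a large number of constraints. Descent methods for MOPs compute a common improving direction from linear models of the functions and then choose a step along it [13]. When derivatives are expensive, building these models is the main cost.

Ansary and Panda [2] developed an SQP method for constrained MOPs around an always feasible subproblem of Pironneau–Polak type [21]. Rashidi and Khorram [22] combined that subproblem with a nonmonotone line search on an exact penalty function. Unlike the active-set approach of [18], they linearize every constraint at every iteration, because the active set can change abruptly. They count function and gradient evaluations separately, and the gradient count is one of the criteria on which their method gains most clearly. This raises two questions. How far can the number of gradient evaluations be reduced, by a line search or by any other device? Does a reliable method have to differentiate all the constraints at every step?

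Existing theory mainly describes the dependence on the tolerance $\varepsilon$. Bounds of $O(\varepsilon^{-2})$ iterations are known for multiobjective descent [14], for nonmonotone variants [20], and for exact penalty methods with bounded penalty parameters [7]. This order is optimal already without constraints [4]. Each iteration uses a full Jacobian, so these results give $O(r\varepsilon^{-2})$ gradients for $r$ constraints. Switching subgradient methods use one gradient per iteration, but their bounds are of order $\varepsilon^{-4}$ [15]. Methods based on Jacobian–vector products have bounds of order $\varepsilon^{-3}$, up to logarithms [10]. SQP methods with inexact Jacobians have been studied for their local convergence [9].

The dependence on the number of functions is better understood elsewhere. For the maximum of convex functions, nearly optimal bounds are given in [5], in a model that charges values and gradients equally. Lower bounds for linear functions appear in [17]. For the average of $r$ nonconvex functions, deterministic methods cannot improve on the factor $r$ [11]. Randomized methods reduce it to $r^{2/3}$ [1, 23] and further to $r^{1/2}$ [12].

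We settle the question for nonconvex constraints. With the notation and under the restrictions stated in the abstract, the optimal numbers of gradient evaluations for deterministic and randomized methods are

$$Q_{\rm det}=\Theta\Big(r\,\frac{L\Delta}{\varepsilon^2}\Big),\qquad Q_{\rm ran}=\Theta\Big(r^{2/3}\,\frac{L\Delta}{\varepsilon^2}\Big).$$

There are no logarithmic gaps. In particular, the exponent $2/3$, which can be improved for averages, cannot be improved for constraints. The upper bounds need no constraint qualification. The lower bounds hold for problems that satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere, and they apply to the stopping test of [22]. To our knowledge, both the upper and the lower randomized bound are new even for one objective.

Our method uses the mirror-prox scheme [16, 19], sampling of rows according to their multipliers [8], and variance reduction around a stored point [6, 23]. It treats a known part of the operator implicitly, as in [3]. The lower bounds use chain functions and hidden rotations as in [4, 24], and the deterministic one adapts the adversary for finite sums in [11, 24]. The main new construction is the family of constraints in subsection 5.2.

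Our bounds concern evaluations only. The proposed method needs $L$, and it uses more function values and more arithmetic per step than an ordinary SQP method.

Section 2 contains the preliminaries. Section 3 describes the method, and Section 4 analyzes it. Section 5 proves the lower bounds and the main theorem. Section 6 concludes.

## 2 Preliminaries

We study the problem

$$\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,r, \tag{1}$$

where $m,r\ge1$ and all functions have $L$-Lipschitz gradients on $\mathbb R^n$. Let $X$ be the feasible set and $v(x)=\max\{0,g_1(x),\dots,g_r(x)\}$. Put $p=m+r$, and let $\Sigma$ be the unit simplex of $\mathbb R^p$. The norm $\|\cdot\|$ is Euclidean, and $\max y$ is the largest component of a vector $y$.

Fix a point $x$. Let $A$ be the Jacobian of $(f,g)$ at $x$, with rows $a_1,\dots,a_p$, and define

$$H(d)=\big(f(x+d)-f(x),\ g(x+d)\big),\qquad b=H(0),\qquad l(d)=b+Ad.$$

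Then $\max b=v(x)$ and

$$\|H(d)-l(d)\|_\infty\le\tfrac L2\|d\|^2. \tag{2}$$

The direction subproblem is

$$\min_d\ \max l(d)+\tfrac L2\|d\|^2. \tag{3}$$

For $L=1$, its epigraph form is the quadratic program of [2, 22]. We denote its solution by $d(x)$ and its optimal value by $v(x)-\omega(x)$.

**Lemma 1.** The following statements hold.

(i) There is $\mu\in\Sigma$, supported on the indices attaining $\max l(d(x))$, such that
$$Ld(x)=-A^T\mu,\qquad \omega(x)=\frac{\|A^T\mu\|^2}{2L}+\big(v(x)-\mu^Tb\big)\ge\frac L2\|d(x)\|^2.$$

(ii) $\max H(d(x))\le v(x)-\omega(x)$.

(iii) If $\omega(x)>\varepsilon^2/(2L)$ and $0<R\le\varepsilon/(2L)$, then $\min_{\|d\|\le R}\max l(d)\le v(x)-\varepsilon R$.

*Proof.* Part (i) consists of the optimality conditions of (3) and their substitution into the objective. Part (ii) follows from (2).

For (iii), put $d=d(x)$. Then $\max l(d)-v(x)<-\varepsilon^2/(2L)-L\|d\|^2/2$. The right-hand side is at most $-\varepsilon R$, which settles the case $\|d\|\le R$. It is also at most $-\varepsilon\|d\|$. Hence, if $\|d\|>R$, convexity shows that $Rd/\|d\|$ has the required property. □

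**Definition 1.** A point $x\in X$ is *$\varepsilon$-critical* if $\omega(x)\le\varepsilon^2/(2L)$.

By Lemma 1(i), such a point satisfies the approximate Fritz John conditions

$$\Big\|\sum_{i}\mu_i\nabla f_i(x)+\sum_j\mu_{m+j}\nabla g_j(x)\Big\|\le\varepsilon,\qquad \sum_j\mu_{m+j}|g_j(x)|\le\frac{\varepsilon^2}{2L}.$$

A limit of such points as $\varepsilon\to0$ is a Fritz John point. If MFCQ holds there, it is strongly critical in the sense of [2, 22]. Every $\varepsilon$-critical point also passes the test

$$L\|d(x)\|\le\varepsilon, \tag{4}$$

which is the scaled stopping test of [22].

**Definition 2.** A *method* knows $x_0,L,\Delta,\varepsilon$ and accesses problem (1) through two kinds of calls, at arbitrary points $x\in\mathbb R^n$:

1. a *value call* returns all components of $f(x)$ and $g(x)$;
2. a *gradient call* returns the gradient at $x$ of one chosen objective or constraint.

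Any computation is allowed between calls, and a randomized method may also use random numbers. A method returns a point by making its last value call there.

## 3 Description of the algorithm

The method, called SGSQP (sampled-gradient SQP), stores a Jacobian $\hat A$, with rows $\hat a_i$, and reuses it for up to $q$ steps of length $O(\varepsilon/L)$. The stored rows may then be wrong by about $q\varepsilon$, which is too much for them to be used directly in (3). We show that about $q^2$ sampled gradients per step compensate for this error. The cost per step is about $p/q+q^2$, which is smallest when $q$ is of order $p^{1/3}$.

For an integer $q\ge1$, set

$$R=\frac{\varepsilon}{8L},\quad \kappa=1+\log p,\quad \eta=\frac1{2qLR^2\sqrt\kappa},\quad J=\lceil6q\sqrt\kappa\,\rceil,\quad B=\Big\lceil\frac{3q}{\sqrt\kappa}\Big\rceil.$$

### 3.1 Computation of the direction

Let $\Omega=\{d:\|d\|\le R\}\times\Sigma$. For $w=(d,\lambda)$ and $c=(d',\lambda')$ in $\Omega$, with $\lambda'>0$, define

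$$\mathcal D(w,c)=\frac{\|d-d'\|^2}{2R^2}+\frac1\kappa\sum_i\lambda_i\log\frac{\lambda_i}{\lambda'_i},\qquad \Pi_c(G)=\arg\min_{w\in\Omega}\{\eta\langle G,w\rangle+\mathcal D(w,c)\}.$$

We split the available information into a stored part and a correction:

$$K(w)=\big(\hat A^T\lambda,\ -b-\hat Ad\big),\qquad \Psi(w)=\Big(\frac1B\sum_{s=1}^B(a_{i_s}-\hat a_{i_s}),\ \ b+\hat Ad-H(d)\Big).$$

At each evaluation of $\Psi$, fresh indices $i_1,\dots,i_B$ are drawn independently from the distribution $\lambda$. Evaluating $K$ needs no calls. Evaluating $\Psi$ needs $B$ gradient calls and one value call.

Starting from $c_1=(0,(1/p,\dots,1/p))$, compute for $t=1,\dots,J$

$$w_t=\Pi_{c_t}\big(K(w_t)+\Psi(c_t)\big),\qquad c_{t+1}=\Pi_{c_t}\big(K(w_t)+\Psi(w_t)\big). \tag{5}$$

With $w_t=(d_t,\lambda_t)$, the resulting direction is $\bar d=J^{-1}\sum_td_t$.

The first equation in (5) has a unique solution. Indeed, write $c_t=(d',\lambda')$ and $\Psi(c_t)=(\psi',\psi'')$. The equation says that $w_t$ is the saddle point on $\Omega$ of the strongly convex–concave function

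$$\eta\big(\lambda^T(b+\hat Ad)+d^T\psi'-\lambda^T\psi''\big)+\frac{\|d-d'\|^2}{2R^2}-\frac1\kappa\sum_i\lambda_i\log\frac{\lambda_i}{\lambda'_i}.$$

This is a regularized version of (3) that contains all the constraints and uses only stored data.

### 3.2 SGSQP: A sampled-gradient SQP algorithm for MOP

1. Choose $x_0$, $\varepsilon>0$ and $q\ge1$. Set $x:=x_0$.
2. Evaluate all $p$ gradients at $x$, store them in $\hat A$, and set $\nu:=0$. Solve (3). If $\omega(x)\le\varepsilon^2/(2L)$, return $x$.
3. Compute $\bar d$ by (5).
4. If $\max H(\bar d)\le v(x)-\varepsilon R/4$, the trial is *successful*. In that case, set $x:=x+\bar d$ and $\nu:=\nu+1$, and go to Step 2 if $\nu=q$ and to Step 3 otherwise.
5. If the trial is unsuccessful, go to Step 2 with probability $1/q$ and to Step 3 otherwise.

## 4 Convergence analysis

### 4.1 Assumptions

- **(A1):** All $f_i$ and $g_j$ have $L$-Lipschitz gradients on $\mathbb R^n$.
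- **(A2):** The point $x_0$ is feasible, and $f_1(x_0)-\inf_Xf_1\le\Delta$.

Throughout, $T=L\Delta/\varepsilon^2$.

### 4.2 The upper bound

**Lemma 2.** Suppose that (A1) holds and that Step 3 starts at a point with $\omega(x)>\varepsilon^2/(2L)$. Conditionally on the past, the trial is successful with probability at least $1/2$.

*Proof.* We use the norm and dual norm

$$|(d,\lambda)|^2=\frac{\|d\|^2}{R^2}+\frac{\|\lambda\|_1^2}{\kappa},\qquad |(\psi',\psi'')|_*^2=R^2\|\psi'\|^2+\kappa\|\psi''\|_\infty^2.$$

Pinsker's inequality gives $\mathcal D(w,c)\ge\frac12|w-c|^2$. Also, $\mathcal D(w,c_1)\le3/2$ on $\Omega$.

Put $\sigma=qLR$. The matrix $\hat A$ was evaluated within distance $(q-1)R$ of $x$. Hence $\|a_i-\hat a_i\|\le\sigma$, and each component of $H(d)-\hat Ad$ is $\sigma$-Lipschitz on the ball $\|d\|\le R$.

The first component of $\Psi(d,\lambda)$ equals $(A-\hat A)^T\lambda$ plus a sampling error. Denote these errors at $w_t$ and $c_t$ by $\zeta_t$ and $\zeta_t'$. Conditionally on everything preceding its sampling, each has mean zero and second moment at most $\sigma^2/B$. Moreover,

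$$|\Psi(w_t)-\Psi(c_t)|_*^2\le3\kappa\sigma^2R^2|w_t-c_t|^2+3R^2\big(\|\zeta_t\|^2+\|\zeta'_t\|^2\big). \tag{6}$$

Let $G_t=K(w_t)+\Psi(w_t)$ and $G'_t=K(w_t)+\Psi(c_t)$. For every $w\in\Omega$, the optimality conditions in (5) and Young's inequality give

$$\begin{aligned}
\eta\langle G_t,c_{t+1}-w\rangle&\le\mathcal D(w,c_t)-\mathcal D(w,c_{t+1})-\mathcal D(c_{t+1},c_t),\\
\eta\langle G'_t,w_t-c_{t+1}\rangle&\le\mathcal D(c_{t+1},c_t)-\mathcal D(c_{t+1},w_t)-\mathcal D(w_t,c_t),\\
\eta\langle G_t-G'_t,w_t-c_{t+1}\rangle&\le\tfrac{\eta^2}2|G_t-G'_t|_*^2+\mathcal D(c_{t+1},w_t).
\end{aligned}$$

Add these inequalities and use (6). Since $3\eta^2\kappa\sigma^2R^2=3/4$, we obtain

$$\eta\langle G_t,w_t-w\rangle\le\mathcal D(w,c_t)-\mathcal D(w,c_{t+1})+\tfrac32\eta^2R^2\big(\|\zeta_t\|^2+\|\zeta'_t\|^2\big). \tag{7}$$

Let $d^*$ minimize $\max l$ on the ball $\|d\|\le R$, and take $w=(d^*,\lambda)$. We have $G_t=(A^T\lambda_t+\zeta_t,-H(d_t))$, so (2) yields

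$$\langle G_t,w_t-w\rangle\ge\lambda^Tl(d_t)-\lambda_t^Tl(d^*)-LR^2+\zeta_t^T(d_t-d^*). \tag{8}$$

Combine (7) and (8), average over $t$, maximize over $\lambda\in\Sigma$, and then take expectations. The last term of (8) does not depend on $\lambda$ and has mean zero. For $Y=\max l(\bar d)-\max l(d^*)\ge0$, it follows that

$$\mathbb EY\le LR^2+\frac3{2\eta J}+\frac{3\eta R^2\sigma^2}B\le LR^2+\frac{\sigma R}{2q}+\frac{\sigma R}{2q}=\frac{\varepsilon R}4.$$

Thus $Y\le\varepsilon R/2$ with probability at least $1/2$. In that event, Lemma 1(iii) and (2) give

$$\max H(\bar d)\le v(x)-\varepsilon R+\frac{\varepsilon R}2+\frac{\varepsilon R}{16}\le v(x)-\frac{\varepsilon R}4.\qquad\square$$

**Theorem 1.** Under (A1)–(A2), all iterates of SGSQP are feasible, and each successful trial decreases every objective. The algorithm almost surely terminates at an $\varepsilon$-critical point. The expected numbers of gradient calls and of value calls are at most

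$$p\Big(2+\frac{64T}q\Big)+(64T+q)\big(42q^2+14q\sqrt\kappa\big)\qquad\text{and}\qquad 2+15(64T+q)\,q\sqrt\kappa,$$

respectively. For $q=\lceil p^{1/3}\rceil$, these are

$$O\big(p+p^{2/3}T\big)\qquad\text{and}\qquad O\big((p^{2/3}+p^{1/3}T)\sqrt{\log p}\,\big).$$

*Proof.* By Step 4, a successful trial preserves feasibility and decreases every objective by at least $\varepsilon R/4=\varepsilon^2/(32L)$. Hence there are at most $32T$ successful trials.

By Lemma 2, the expected number of unsuccessful trials at points that are not $\varepsilon$-critical is at most the expected number of successful trials, and so at most $32T$. An unsuccessful trial at an $\varepsilon$-critical point is followed by termination with probability $1/q$. The expected number of these trials is therefore at most $q$. In total, the expected number of trials is at most $64T+q$. In particular, the algorithm terminates almost surely, and Step 2 certifies the returned point.

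Step 2 is executed once at the start, at most $32T/q$ times from Step 4, and on average at most $(32T+q)/q$ times from Step 5. Finally, $J\le7q\sqrt\kappa$. A trial therefore uses $2JB\le42q^2+14q\sqrt\kappa$ gradient calls and $2J+1\le15q\sqrt\kappa$ value calls. □

**Remark 1.** The algorithm is also defined for infeasible $x_0$. A successful trial at an infeasible point either reaches $X$ or decreases $v$ by $\varepsilon^2/(32L)$. If the oscillation of $f_1$ on $X$ is at most $\Delta'$, the same evaluation bounds hold with $T=1+L(v(x_0)+\Delta')/\varepsilon^2$. The returned point satisfies $\omega(x)\le\varepsilon^2/(2L)$, but it may be infeasible.

**Remark 2.** Suppose that one call can also return any weighted gradient $A^T\lambda$, as in reverse-mode differentiation of a single program. Then no sampling is needed, $Y\le\varepsilon R/4$ always holds, and the first unsuccessful trial certifies $\varepsilon$-criticality. Taking $q=\lceil p^{1/2}\kappa^{-1/4}\rceil$ gives a deterministic method with $O(p+p^{1/2}(\log p)^{1/4}T)$ calls of all kinds. The lower bounds below concern Definition 2 and do not cover this stronger oracle.

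## 5 Lower bounds

In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. Put $\varepsilon_0=1/27$.

We construct problems with tolerance $\varepsilon_0$, an absolute Lipschitz constant $L_0\ge1$, and some gap $\Delta_0$. To pass to general parameters, replace every function $h$ by

$$x\mapsto\frac{\beta\varepsilon}{\varepsilon_0}\,h(x/\beta),\qquad \beta=\frac{\varepsilon L_0}{\varepsilon_0L}.$$

This changes $(L_0,\varepsilon_0)$ into $(L,\varepsilon)$ and preserves test (4). The rescaled problem satisfies (A2) whenever

$$L_0\Delta_0/\varepsilon_0^2\le T. \tag{9}$$

Fix a nonincreasing $C^\infty$ function $S$ with $S=1$ on $(-\infty,0]$, $0<S<1$ on $(0,1)$, and $S=0$ on $[1,\infty)$. Fix also a nonincreasing $C^\infty$ function $V$ with bounded second derivative such that

$$V=0\ \text{ on }[-1,1],\qquad V'\le-K_V\ \text{ on }(-\infty,-2]\cup[2,4],\qquad V'=0\ \text{ on }[5,\infty).$$

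Here $K_V$ is a sufficiently large absolute constant.

### 5.1 Deterministic methods

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $r\ge2$ and $T\ge C$. For every $N$ there is a dimension in which, for every deterministic method, some problem satisfying (A1), (A2) and MFCQ everywhere has this property: any of the first $N$ query points that passes (4) is preceded by at least $c\,rT$ gradient calls.

*Proof.* Given sets $I_1,\dots,I_M\subseteq\{1,\dots,r\}$ of size at least $r/2$, define on $\mathbb R^M$

$$\varphi_j(y)=\sum_{k=1}^M\Big[V(y_k)-5\cdot\mathbf 1_{\{j\in I_k\}}\big(1-S(y_{k-1}-2)\big)\arctan y_k\Big],\qquad y_0:=5.$$

The Hessians are tridiagonal with bounded entries, $\varphi_j(0)=0$, and $\varphi_j\ge-CM$.

Suppose that $y_M=0$, and let $k\ge1$ be the first index with $y_k\le4$. We claim that

$$\partial_k\varphi_j(y)\le-\mathbf 1_{\{j\in I_k\}}\quad\text{for all }j. \tag{10}$$

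If $|y_k|\ge2$, this holds once $K_V\ge1+\frac{5\pi}2\|S'\|_\infty$. If $|y_k|<2$, it follows from $S(y_{k-1}-2)=S'(y_k-2)=0$ and $5/(1+y_k^2)\ge1$.

Let $U$ have orthonormal columns $U_1,\dots,U_M\in\mathbb R^{N+M}$. For $x=(z,t)\in\mathbb R^{N+M}\times\mathbb R^r$, put

$$f_i(x)=\sum_{j=1}^rt_j\quad(i=1,\dots,m),\qquad g_j(x)=\varphi_j(U^Tz)-rt_j.$$

The point $x_0=0$ is feasible, and the gap is at most $CM$. Increasing all $t_j$ decreases all constraints, so MFCQ holds.

Suppose that $x$ passes (4). Take $\mu$ from Lemma 1(i), and let $\bar\mu$ be its total weight on the objectives. The $t$-components of $A^T\mu$ give $|\bar\mu-r\mu_{m+j}|\le\varepsilon_0$ for all $j$. Summing gives $\bar\mu\ge(1-\varepsilon_0)/2$, and hence $\mu_{m+j}\ge1/(4r)$. If $U_M^Tz=0$, then (10) implies $\|A^T\mu\|\ge1/8>\varepsilon_0$. Thus no point with $U_M^Tz=0$ passes (4).

We now choose $I_k$ and $U_k$ while the method runs. Divide the run into phases, each ending with its $\lfloor r/2\rfloor$-th gradient call. In phase $k$, answer all calls using only the first $k-1$ summands of $\varphi_j$. At the end of the phase, let $I_k$ consist of the constraints that were not differentiated during it. Choose $U_k$ orthogonal to the earlier columns and to all vectors $z$ queried so far. After $N$ calls, close all remaining phases in the same way.

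These answers agree with the final problem. Indeed, a query in phase $k$ has $y_k=\dots=y_M=0$. At such a point, the summands with index at least $k$ vanish for every $j$, and so do their gradients for $j\notin I_k$.

All queries in the first $M$ phases therefore fail (4). By (9), we can take $M=\lfloor cT\rfloor$, and then $M\lfloor r/2\rfloor$ is at least a constant multiple of $rT$. □

### 5.2 A hard family of constraints

A randomized method defeats the preceding construction by sampling a few indices per phase. We now build a family in which every constraint hides its own direction, and does so repeatedly.

Let $q\ge3$ and $M\ge1$ be integers. A point $\xi\in\mathbb R^{n_0}$, where $n_0=M(q^3+1)$, consists of $M$ blocks. Block $k$ has one *clock* coordinate $\xi_k$ and $q^3$ *key* coordinates $\xi_{kj}$. We write

$$y_k=\xi_k/q,\qquad u_{kj}=q\,\xi_{kj},\qquad \tau(u)=S(|u|-2),\qquad \alpha(u)=q^2\arctan(u/q^2).$$

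Put $K_P=1+(5\pi+7)\|S'\|_\infty^2$. Fix a $C^\infty$ function $P$ such that $P''$ and $P'(u)-u$ are bounded, $P=0$ on $[-1,1]$, $P'\le0$ on $(-\infty,5]$, and

$$P'(u)\le\min\{u,0\}-K_P\quad\text{on }(-\infty,-2]\cup[2,5].$$

Define the *gate*, the *lock* and the *rank* by

$$\chi_k=S(y_k-2)\,S\Big(\sum_{k'<k}S(y_{k'}-3)\Big),\qquad \Lambda_k=S\Big(\frac2{q^3}\sum_j\tau(u_{kj})\Big),\qquad \rho_{ki}=1-S\Big(\frac1{q^2}\sum_{j<i}\tau(u_{kj})\Big).$$

For $i=1,\dots,q^3$, put $W_{ki}=\alpha(u_{ki})+7\rho_{ki}$ and

$$\varphi_i(\xi)=\sum_{k=1}^M\Big[qV(y_k)-5q\Lambda_k\arctan y_k+\frac1{q^2}\sum_jP(u_{kj})\Big]-\sum_{k=1}^M\chi_kW_{ki}. \tag{11}$$

The gates switch on one block at a time, and in that block $\varphi_i$ has slope about $q$ along key $i$. Because of the rank, at most $q^2$ functions whose keys are near zero can be almost active. This is too few for a convex combination of their gradients to be short. The lock hides the clock until half of the keys have moved. A block thus costs about $q^3$ gradients and uses up only about $q$ of the gap.

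If $\chi_k>0$, then $y_k<3$ and $y_{k'}>3$ for all $k'<k$. Hence at most one gate is positive at any point. Where a gate vanishes, all its derivatives vanish too.

For a probability vector $\lambda$, the components of $G=\sum_i\lambda_i\nabla\varphi_i(\xi)$ are

$$G_{kj}=-q\chi_k\lambda_j\alpha'(u_{kj})+\frac{P'(u_{kj})+e_{kj}}q, \tag{12}$$

$$G_k=V'(y_k)-\frac{5\Lambda_k}{1+y_k^2}-\frac1q\sum_{k'}\frac{\partial\chi_{k'}}{\partial y_k}\sum_i\lambda_iW_{k'i}. \tag{13}$$

The term $e_{kj}$ collects the derivatives of the lock and of the ranks. It is a multiple of $\tau'(u_{kj})$ with a coefficient of modulus at most $(5\pi+7)\|S'\|_\infty$. Therefore $|e_{kj}|\le K_P-1$, and $e_{kj}=0$ if $|u_{kj}|\le2$.

**Lemma 3.** The functions (11) have the following properties.

(i) $\|\nabla^2\varphi_i\|\le C$ everywhere, and $\|\nabla\varphi_i(0)\|=q$.

(ii) $\max_i\varphi_i(0)=0$, and $\max_i\varphi_i\ge-CMq$ everywhere.

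(iii) $\xi^T\nabla\varphi_i(\xi)\ge-C_0$ everywhere, for some $C_0=C_0(q,M)>0$.

(iv) Call a coordinate of $\xi$ *small* if its modulus is at most $1/q$. Then $\nabla\varphi_i(\xi)$ is nonzero in at most one small key coordinate. It is nonzero in a small clock coordinate only if more than half of the keys of that block are not small.

*Proof.* (i) A nonnegative function $s$ on $\mathbb R$ with $|s''|\le C$ satisfies $(s')^2\le2Cs$. A sum $s$ of such functions of separate variables therefore satisfies $\|\nabla s\|^2\le2Cs$ and $\|\nabla^2s\|\le C$. Since $S$ is constant on $[1,\infty)$, the gradient and Hessian of $S\circ s$ are bounded independently of the number of variables.

Apply this observation to $\rho_{ki}$ in the variables $\xi$ and to $\chi_k$ in the variables $y$. Together with direct differentiation, it gives the following bounds in the variables $\xi$, up to absolute factors.

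| Function | Value | Gradient | Hessian |
|---|---|---|---|
| $\chi_k$ | $1$ | $q^{-1}$ | $q^{-2}$ |
| $W_{ki}$ | $q^2$ | $q$ | $1$ |
| $\Lambda_k$ | $1$ | $q^{-1/2}$ | $q^{-1}$ |
| $q\arctan y_k$ | $q$ | $1$ | $q^{-1}$ |

By the product rule, each summand in (11) has a bounded Hessian. The first sum is separable over blocks, and at most one term of the second sum contributes at any point. The value of $\|\nabla\varphi_i(0)\|$ follows from (12) and (13).

(ii) We have $\varphi_i(0)=-7\rho_{1i}\le0$, with equality for $i=1$. Let $\bar u_k$ be the mean of $|u_{kj}|$ over $j$. Since $P(u)\ge|u|-C$, the $k$th bracket in (11) is at least $q\bar u_k-Cq$. The mean of $\chi_kW_{ki}$ over $i$ is at most $\bar u_k+7$. Hence the mean of the $\varphi_i$ is at least $-CMq$.

(iii) Both $yV'(y)$ and $uP'(u)$ are bounded below. All other terms of (11) are smooth functions of the bounded quantities $S(y_k-2)$, $S(y_k-3)$, $\arctan y_k$, $\tau(u_{kj})$ and $\alpha(u_{kj})$. For each of these one-variable functions $s$, the product $ts'(t)$ is bounded.

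(iv) Use (12) and (13) with $\lambda$ concentrated at $i$. For a small key, only the first term of (12) remains, and it vanishes unless $j=i$ and $\chi_k>0$. For a small clock, only the lock term of (13) remains. Finally, $\Lambda_k>0$ means $\sum_j\tau(u_{kj})<q^3/2$, and each small key contributes $1$ to this sum. □

**Lemma 4.** Let $\lambda$ be a probability vector supported on $\{i:\varphi_i(\xi)\ge\max_j\varphi_j(\xi)-1\}$. If $G=\sum_i\lambda_i\nabla\varphi_i(\xi)$ satisfies $\|G\|\le1/3$, then $y_k>4$ for every $k$.

*Proof.* *Step 1: every $y_k$ lies in $(-2,2)\cup(4,\infty)$.* We bound the last term of (13). It is zero if all gates vanish, so suppose that $\chi_k>0$ for some $k$. By (12),

$$\big|u_{kj}-q^2\chi_k\lambda_j\alpha'(u_{kj})\big|\le q|G_{kj}|+C.$$

Since $0<\alpha'\le1$ and $\alpha(u)$ lies between $0$ and $u$, it follows that

$$-q-C\le W_{kj}\le q^2\chi_k\lambda_j+q|G_{kj}|+C. \tag{14}$$

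Averaging the upper bound over the $q^3$ indices gives $\min_jW_{kj}\le q^{-1}+q^{-1/2}+C\le C$. For $i$ in the support of $\lambda$, the hypothesis then gives $W_{ki}\le C+1/\chi_k$. Combining this with (14), we obtain

$$|W_{ki}|\le\min\{q^2\chi_k,\ 1/\chi_k\}+q+C\le2q+C.$$

Thus the last term of (13) is bounded, for every clock, by a constant that depends only on $S$ and $P$. Choose $K_V$ to exceed this constant by at least $1$. If some $y_k$ belonged to $(-\infty,-2]\cup[2,4]$, we would have $G_k\le-1$, a contradiction.

*Step 2: no $y_k$ lies in $(-2,2)$.* Suppose otherwise, and let $k$ be the first such index. By Step 1, $\chi_k=1$ near $\xi$, and all other gates vanish near $\xi$. Hence (13) gives $G_k\le-\Lambda_k$, so $\Lambda_k<1$.

Consequently, $\tau(u_{kj})>0$ for some $j$. The first such $j$ has $\rho_{kj}=0$ and $|u_{kj}|<3$, so $W_{kj}<3$. Every $i$ in the support of $\lambda$ therefore satisfies $W_{ki}<4$. Since $\alpha(5)\ge5-125/(3q^4)>4$, it also satisfies $u_{ki}<5$. Split the support into the set $I'$ where $|u_{ki}|\le2$ and its complement $I''$.

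For $i\in I'$, we have $7\rho_{ki}<6$, and hence $\sum_{j<i}\tau(u_{kj})<q^2$. Each member of $I'$ has $\tau=1$, so $|I'|\le q^2$. Moreover, (12) gives $G_{ki}\le-q\lambda_i\alpha'(u_{ki})$.

For $i\in I''$, formula (12) and the choice of $P$ give

$$G_{ki}\le-q\lambda_i\alpha'(u_{ki})+\frac{\min\{u_{ki},0\}-1}q.$$

As $\|G\|\le1/3$, this implies $|I''|\le q^2$ and $u_{ki}\ge-q$.

The support of $\lambda$ thus has at most $2q^2$ elements. On it, $|u_{ki}|\le q^2$, so $\alpha'(u_{ki})\ge1/2$ and $G_{ki}\le-q\lambda_i/2$. We conclude that

$$\|G\|\ge\frac q2\|\lambda\|\ge\frac q2\cdot\frac1{\sqrt{2q^2}}>\frac13,$$

a contradiction. □

### 5.3 Randomized methods

We embed (11) in a space of high dimension and cut it off far from the origin. Let $U\in\mathbb R^{n\times n_0}$ have orthonormal columns. Put $D=\max\{q,2C_0/\varepsilon_0\}$ and

$$\pi(z)=S\Big(\frac{\|z\|^2}{D^2}-1\Big)z,\qquad \psi_i(z)=\varphi_i\big(U^T\pi(z)\big)+K_D\max\Big\{\|z\|-\frac D2,\,0\Big\}^2.$$

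We have $\|\pi(z)\|\le2D$, and the first and second derivatives of $\pi$ are bounded by $C$ and $C/D$. By Lemma 3(i), the first term of $\psi_i$ has a bounded Hessian and a gradient of norm at most $C_1D$, with $C_1$ absolute. We take $K_D=C_1+1$.

For $x=(z,t)\in\mathbb R^n\times\mathbb R$, consider

$$f_1(x)=\dots=f_m(x)=t,\qquad g_i(x)=\psi_i(z)-t,\quad i=1,\dots,q^3. \tag{15}$$

This problem satisfies (A1) with an absolute constant $L_0\ge1$. By Lemma 3(ii), it satisfies (A2) with $x_0=0$ and $\Delta_0=CMq$. Increasing $t$ decreases all constraints, so MFCQ holds everywhere.

**Lemma 5.** If $x=(z,t)$ satisfies $L_0\|d(x)\|\le\varepsilon_0$ for problem (15), then $\|z\|\le2D$ and no clock coordinate of $U^Tz$ is small.

*Proof.* Take $\mu$ from Lemma 1(i). The $t$-component of $A^T\mu$ shows that the constraints have total weight at least $(1-\varepsilon_0)/2\ge1/3$. Normalizing their weights gives a probability vector $\lambda$ with $\|\sum_i\lambda_i\nabla\psi_i(z)\|\le3\varepsilon_0$.

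Let $z'$ be the $z$-component of $x+d(x)$. Then $\|z'-z\|\le1$ and

$$\Big\|\sum_i\lambda_i\nabla\psi_i(z')\Big\|\le4\varepsilon_0. \tag{16}$$

Each $i$ in the support of $\lambda$ maximizes the linearized constraints at $d(x)$. Hence (2) gives $\psi_i(z')\ge\max_j\psi_j(z')-1$.

If $\|z'\|\ge D$, the left-hand side of (16) is at least $(K_D-C_1)D\ge1$. Therefore $\|z'\|<D$, so $\|z\|\le2D$ and $\pi$ is the identity near $z'$.

The vector in (16) thus equals $UG+\theta z'$, where $G=\sum_i\lambda_i\nabla\varphi_i(U^Tz')$, $\theta\ge0$, and $\theta=0$ unless $\|z'\|>D/2$. If $\theta>0$, taking the inner product with $z'$ and using Lemma 3(iii) gives

$$\theta\|z'\|\le4\varepsilon_0+2C_0/D\le5\varepsilon_0.$$

In either case $\|G\|\le9\varepsilon_0=1/3$. By Lemma 4, all clock coordinates of $U^Tz'$ exceed $4q$. Those of $U^Tz$ therefore exceed $4q-1$. □

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $r\ge27$ and $T\ge Cr^{1/3}$. For every $N$ there is a dimension in which, for every randomized method, some problem satisfying (A1), (A2) and MFCQ everywhere has this property with probability at least $3/4$: any of the first $N$ query points that passes (4) is preceded by at least $c\,r^{2/3}T$ gradient calls.

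*Proof.* Take $q=\lfloor r^{1/3}\rfloor$ and $M=\lfloor cT/q\rfloor\ge1$, with $c$ small enough for (9). Use problem (15), repeating a constraint if $r>q^3$. Let $U$ consist of the first $n_0$ columns of a uniformly distributed orthogonal $n\times n$ matrix $O$, where $n>n_0+N$. Fix the random choices of the method, so that it becomes deterministic.

We expose $O$ gradually and keep a subspace $Z$ on which $O$ is known, starting from $Z=\{0\}$.

- At each call at a point $(z,t)$, expose $O^Tz$ and add it to $Z$.
- At a gradient call for $g_i$, also consider each coordinate $j$ in which $\nabla\varphi_i(U^T\pi(z))$ is nonzero. Expose column $j$ of $O$, add the $j$th standard basis vector to $Z$, and call $j$ *discovered*.

The function values are determined by $t$ and $O^Tz$. The gradient $\nabla\psi_i(z)$ is a combination of $z$ and the discovered columns, with coefficients determined by $O^Tz$. Hence all answers, and all later queries, are functions of the exposed data.

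By invariance of the uniform distribution, conditionally on the exposed data, $O$ is a uniformly distributed isometry from $Z^\perp$ onto $(OZ)^\perp$. Exposing $O^Tz$ for $z\notin OZ$ therefore adds a uniformly distributed direction of $Z^\perp$. We may generate this direction by projecting a fresh standard Gaussian vector onto $Z^\perp$. Consequently, during the first $N$ calls, $Z$ is contained in the span of the discovered basis vectors and the columns of an $n\times N$ standard Gaussian matrix $\Gamma$.

Let $\Gamma'$ consist of the first $n_0$ rows of $\Gamma$, and let $\Gamma''$ consist of the others. Write $w\in Z$ as $\Gamma a$ plus a combination of discovered basis vectors. Then $\|\Gamma''a\|\le\|w\|$, and $w_j=(\Gamma'a)_j$ for every undiscovered $j\le n_0$. Hence

$$|w_j|\le\frac{\|\Gamma'\|}{\sigma_{\min}(\Gamma'')}\,\|w\|. \tag{17}$$

As $n\to\infty$ with $n_0$ and $N$ fixed, $\Gamma''^T\Gamma''/n$ tends to the identity in probability, while the distribution of $\Gamma'$ does not change. Choose $n$ so that the ratio in (17) is at most $1/(2qD)$ with probability at least $3/4$. This choice does not depend on the method. We work on that event.

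At each call, $O^T\pi(z)$ belongs to $Z$ and has norm at most $2D$. By (17), all coordinates of $U^T\pi(z)$ that were undiscovered before the call are small. Lemma 3(iv) now shows that each gradient call discovers at most one key. It also shows that a clock is discovered only after more than $q^3/2$ keys of its block.

Suppose that a query point $(z,t)$ passes (4). By Lemma 5, $\|z\|\le2D$ and no clock of $U^Tz$ is small. Applying (17) to $O^Tz$, we see that all clocks were discovered before this call. More than $Mq^3/2$ gradient calls have therefore been made, and this number is at least a constant multiple of $r^{2/3}T$.

For each realization of the method's random choices, the conclusion holds with probability at least $3/4$ over $O$. By Fubini's theorem, for some fixed $O$ it holds with probability at least $3/4$ over those choices. □

### 5.4 The optimal number of gradient evaluations

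**Definition 3.** Fix $m,r,L,\Delta,\varepsilon$. Let $Q_{\rm det}$ be the least $Q$ for which there is a finite $N$ with the following property. In every dimension, some deterministic method returns an $\varepsilon$-critical point of every problem satisfying (A1)–(A2), using at most $N$ calls, of which at most $Q$ are gradient calls. Define $Q_{\rm ran}$ in the same way for randomized methods that succeed on each problem with probability at least $1/2$.

The bound $N$ may be arbitrarily large, but it must not depend on the dimension. Otherwise, finite differences could replace all gradient calls.

**Theorem 4.** There is an absolute constant $C$ such that, for all $m\ge1$, $r\ge27$ and $L\Delta/\varepsilon^2\ge Cr^{1/3}$,

$$Q_{\rm det}=\Theta\Big(r\,\frac{L\Delta}{\varepsilon^2}\Big),\qquad Q_{\rm ran}=\Theta\Big(r^{2/3}\,\frac{L\Delta}{\varepsilon^2}\Big),$$

with absolute implied constants. If $m\le r$, the same holds when the returned point must also satisfy $f(x)\le f(x_0)$.

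*Proof.* Every $\varepsilon$-critical point passes (4), so Theorems 2 and 3 give the lower bounds.

By Lemma 1(ii), the iteration $x\mapsto x+d(x)$ preserves feasibility. It decreases every objective by more than $\varepsilon^2/(2L)$ per step until an $\varepsilon$-critical point is reached. Hence it uses at most $p(2T+1)$ gradient calls.

For the randomized bound, run SGSQP with $q=\lceil p^{1/3}\rceil$, and stop it if either count would exceed four times its bound in Theorem 1. By Markov's inequality, it succeeds with probability at least $1/2$, using $O(p+p^{2/3}T)$ gradient calls.

If $m\le r$, then $p\le2r$. Since $T\ge Cr^{1/3}$, both upper bounds follow, together with $f(x)\le f(x_0)$. For arbitrary $m$, apply the two methods to the problem with the single objective $f_1$, for which $p=r+1$. Adding objectives to (3) cannot increase $\omega$, so the returned point is also $\varepsilon$-critical for (1). □

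## 6 Conclusion

We determined the dimension-independent worst-case number of individual gradient evaluations for smooth inequality-constrained MOPs, for a feasible start, at least 27 constraints and a sufficiently small tolerance. Among deterministic methods, no line search or active-set rule improves on the order obtained by linearizing all constraints at every step. Randomization saves a factor of order $r^{1/3}$, and no method saves more.

We have not carried out numerical experiments. It remains open how many value calls are needed to attain the optimal gradient count, whether that count can be attained without knowing $L$, and what the optimal count is for the weighted gradients of Remark 2.

## References

[1] Allen-Zhu, Z. and Hazan, E. Variance reduction for faster non-convex optimization, in Proceedings of ICML, 2016.

[2] Ansary, M.A.T. and Panda, G. A sequential quadratic programming method for constrained multiobjective optimization problems, J. Appl. Math. Comput. 64(1) (2020), 379–397.

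[3] Beznosikov, A., Scutari, G., Rogozin, A. and Gasnikov, A. Distributed saddle-point problems under data similarity, in Advances in Neural Information Processing Systems, 2021.

[4] Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71–120.

[5] Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss, in Proceedings of COLT, 2021.

[6] Carmon, Y., Jin, Y., Sidford, A. and Tian, K. Variance reduction for matrix games, in Advances in Neural Information Processing Systems, 2019.

[7] Cartis, C., Gould, N.I.M. and Toint, Ph.L. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, SIAM J. Optim. 21(4) (2011), 1721–1739.

[8] Clarkson, K.L., Hazan, E. and Woodruff, D.P. Sublinear optimization for machine learning, J. ACM, 59(5) (2012), Article 23.

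[9] Diehl, M., Walther, A., Bock, H.G. and Kostina, E. An adjoint-based SQP algorithm with quasi-Newton Jacobian updates for inequality constrained optimization, Optim. Methods Softw. 25(4) (2010), 531–552.

[10] Drusvyatskiy, D. and Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps, Math. Program. 178 (2019), 503–558.

[11] Emmenegger, N., Kyng, R. and Zehmakan, A.N. On the oracle complexity of higher-order smooth non-convex finite-sum optimization, in Proceedings of AISTATS, 2022.

[12] Fang, C., Li, C.J., Lin, Z. and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator, in Advances in Neural Information Processing Systems, 2018.

[13] Fliege, J. and Svaiter, B.F. Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479–494.

[14] Fliege, J., Vaz, A.I.F. and Vicente, L.N. Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34(5) (2019), 949–959.

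[15] Huang, Y. and Lin, Q. Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization, in Advances in Neural Information Processing Systems, 2023.

[16] Juditsky, A., Nemirovski, A. and Tauvel, C. Solving variational inequalities with stochastic mirror-prox algorithm, Stoch. Syst. 1(1) (2011), 17–58.

[17] Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria, in Proceedings of COLT, 2025.

[18] Morovati, V. and Pourkarimi, L. Extension of Zoutendijk method for solving constrained multiobjective optimization problems, Eur. J. Oper. Res. 273(1) (2019), 44–57.

[19] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15(1) (2004), 229–251.

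[20] Pinheiro, M.E. and Grapiglia, G.N. Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints, Comput. Appl. Math. 44 (2025), 56.

[21] Pironneau, O. and Polak, E. On the rate of convergence of certain methods of centers, Math. Program. 2 (1972), 230–257.

[22] Rashidi, M. and Khorram, E. A nonmonotone line search method for solving constrained multiobjective optimization problems, Iran. J. Numer. Anal. Optim. 16(2) (2026), 563–589.

[23] Reddi, S.J., Hefny, A., Sra, S., Póczos, B. and Smola, A. Stochastic variance reduction for nonconvex optimization, in Proceedings of ICML, 2016.

[24] Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives, in Advances in Neural Information Processing Systems, 2016.
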